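# Sharp Posterior Stability for Darcy Flow with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and Huang proved that, for locally Lipschitz likelihoods, the Wasserstein-1 error of a posterior is at most a constant times the Wasserstein-2 error of its generative prior. We show that this conclusion fails in the continuum limit of their main example, Darcy flow with an image-valued log-permeability, and we determine what replaces it. For permeability contrast $K^2$ and point measurements of the pressure, a prior error $\varepsilon$ gives a worst-case posterior error of exact order $\varepsilon^{\alpha}$, where $\alpha=\frac4\pi\arctan\frac1K<1$. On $n\times n$ images the best stability constant has exact order $n^{1-\alpha}$. For averaged measurements the order is $\varepsilon$, $\varepsilon\sqrt{\log(1/\varepsilon)}$ or $\varepsilon^{2/K}$, according as the contrast is below, equal to or above 4. Minimum Wasserstein training can incur these losses even when the generator class contains the truth.

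**Key words.** Bayesian inverse problems, generative priors, Darcy flow, Wasserstein metric, quasiconformal maps

**AMS subject classifications.** 62F15, 35R30, 35J25, 49Q22

## 1. Introduction

A Bayesian inverse problem (BIP) turns a prior $\mu$ into a posterior $\nu$ by reweighting it with a likelihood. When $\mu$ is known only through samples, it is often replaced by a generative model $\widehat\mu=\widehat T\#\eta$. The two posteriors are
$$
\nu(du)\propto e^{-\Phi(u)}\mu(du),\qquad \widehat\nu(du)\propto e^{-\Phi(u)}\widehat\mu(du).
$$
For locally Lipschitz $\Phi$, and under moment conditions, Hosseini and Huang [11, Thm. 2.2] proved
$$
\mathcal W_1(\nu,\widehat\nu)\le C_{\rm stab}\,\mathcal W_2(\mu,\widehat\mu).\tag{1.1}
$$
They deduced that on $\mathbb R^d$ the posterior converges at the rate of the learned prior.

Their main experiment recovers a log-permeability from point values of the pressure, with MNIST images as the prior. They note that this problem is really infinite dimensional, and the extension of their theory to such problems is the first of their open questions. Here we determine how far (1.1) extends for that example.

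### 1.1. Problem statement and summary of contributions

Let $\Omega=(0,1)^2$, fix $h>0$, and put $K=e^{h/2}$. The parameter space is the set of gray-scale images
$$
\mathcal U=\{u\in L^2(\Omega):0\le u\le h\},
$$
so the permeability $e^u$ has contrast at most $K^2$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and use it in all Wasserstein distances. The set $\mathcal U_n\subset\mathcal U$ consists of the images that are constant on the pixels of the $n\times n$ grid. On $\mathcal U_n$ our norm is a multiple of the Euclidean one, and that multiple cancels in (1.1).

Fix a bounded source $f\ge0$, $f\not\equiv0$, and let $p_u\in H^1_0(\Omega)$ solve
$$
-\operatorname{div}(e^u\nabla p_u)=f .
$$
For fixed $\sigma>0$ and $y\in\mathbb R^m$, let $\Phi(u)=|F(u)-y|^2/(2\sigma^2)$. We consider two kinds of sensors:

- *Point sensors*, as in [11]: $F_i(u)=p_u(x_i)$, with distinct $x_1,\dots,x_m\in\Omega$.
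- *Averaging sensors*: $F_i(u)=\int_\Omega g_i\,p_u$, with bounded $g_i\ge0$, $g_i\not\equiv0$.

> *We ask for the exact order of the largest posterior error that a prior error of size $\varepsilon$ can cause.*

Define, for $0\le\varepsilon\le1$,
$$
\alpha=\frac4\pi\arctan\frac1K,\qquad
\omega(\varepsilon)=\begin{cases}\varepsilon,&K<2,\\ \varepsilon\sqrt{\log(e/\varepsilon)},&K=2,\\ \varepsilon^{2/K},&K>2,\end{cases}
$$
and set $\omega=1$ on $[1,\infty)$. The function $\omega$ is concave and nondecreasing, and
$$
1/K<\alpha<\min\{1,2/K\}.\tag{1.2}
$$
Write $\omega_F(\varepsilon)=\varepsilon^\alpha$ for point sensors and $\omega_F=\omega$ for averaging sensors. Our results hold for every $f$, every set of sensors, every $\sigma$ and every $y$.

1. The worst-case value of $\mathcal W_1(\nu,\widehat\nu)$ over priors with $\mathcal W_2(\mu,\widehat\mu)\le\varepsilon$ has exact order $\omega_F(\varepsilon)$ (Theorem 4.2). Thus (1.1) fails for point sensors at every contrast. For averaging sensors it holds exactly when the contrast is below 4.
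2. For point sensors, the best constant in (1.1) over priors on $\mathcal U_n$ has exact order $n^{1-\alpha}$ (Theorem 4.2).
3. For point sensors, a linear bound is restored by measuring the prior error in $L^t$ with $t>2/\alpha$, but not with $t<2/\alpha$ (Corollary 4.3).
4. The minimum Wasserstein-2 generator of [11] can attain these losses with zero approximation bias (Theorem 4.4).

Some values of the exponents follow. The first row corresponds to gray levels in $[0,1]$.

| Contrast $K^2$ | Energy estimate, $1/K$ | Point sensors | Averaging sensors |
|---|---|---|---|
| $e$ | 0.607 | 0.694 | 1 |
| $4$ | 0.5 | 0.590 | 1, with a factor $\sqrt{\log}$ |
| $e^2$ | 0.368 | 0.449 | 0.736 |
| $100$ | 0.1 | 0.127 | 0.2 |

These results do not contradict [11], whose Lipschitz hypothesis holds on each $\mathcal U_n$. They are worst-case statements, and they make no claim about the MNIST distribution itself. The PDE is solved exactly throughout.

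### 1.2. Literature review

**Perturbation theory of BIPs.** Sprungk [21] proved Wasserstein stability with respect to the prior for Lipschitz likelihoods. The works [10, 11] allow locally Lipschitz likelihoods. Lipschitz conditions also underlie the more recent bounds in [18, Thm. 5] and [5, Prop. 6.6]. Well-posedness of Darcy inversion with discontinuous permeabilities was studied in [12].

**Dependence on rough coefficients.** The closest PDE result is that of Bonito, DeVore and Nochetto [6], who bound $\|\nabla(p_u-p_v)\|$ by an $L^q$ norm of $e^u-e^v$ using higher integrability of the gradient. The sharp planar integrability comes from Astala's theorem [2, 14]. Together these give every Hölder exponent below $1/K$ with respect to $\|u-v\|$. For averaging sensors, a routine adjoint argument improves this to every exponent below $\min\{1,2/K\}$. For a smooth background, a perturbation on a small set has a distant effect proportional to the measure of that set [7], so our examples need rough backgrounds.

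To our knowledge, the exponent for point sensors, the endpoint bound $\omega$, the matching lower bounds and their Bayesian consequences are new.

**Extremal media.** The number $\alpha$ is the optimal Hölder exponent of $p_u$ *as a function of position*, found by Piccinini and Spagnolo [19]. Its extremal medium is the checkerboard, also studied by Kellogg [13]. Our second example is a continuous version of Milton's laminate [16], which was used in [8, 3] to prove that Astala's exponent is optimal for scalar coefficients. The link between area distortion and effective conductivity is due to Nesi [17].

**Minimum Wasserstein estimators.** Feizi et al. [9] showed that these estimators can converge slowly even in a well-specified Gaussian model. Theorem 4.4 uses a simple effect of the same kind.

### 1.3. Outline

Section 2 proves upper bounds for the forward map, and Section 3 constructs matching examples. Section 4 transfers both to posteriors and to trained generators. Section 5 concludes.

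## 2. Upper bounds for the forward map

In this section $a=e^u$ with $u\in\mathcal U$, the source may be any bounded function, and $C$ depends only on $h$ and $\|f\|_\infty$. A function $w$ is *$a$-harmonic* if $\operatorname{div}(a\nabla w)=0$ weakly. We extend $a$ evenly, and $p_u$ and $f$ oddly, across the sides of $\Omega$. The equation then holds in the whole plane.

### 2.1. Preliminary results

We use three published results.

**(A)** [2, Thm. 1.1]. If $\psi$ is a $K$-quasiconformal self-map of the unit disc with $\psi(0)=0$, then $|\psi(E)|\le C|E|^{1/K}$ for all Borel sets $E$ in the disc.

**(B)** [19]; see also [20, Lem. 1]. If $1\le a\le K^2$ and $w$ are $2\pi$-periodic and $\int_0^{2\pi}aw=0$, then $\alpha^2\int_0^{2\pi}aw^2\le\int_0^{2\pi}a\,(w')^2$.

**(C)** [22, Thm. 4.1]. The Dirichlet Green function $G$ of $-\operatorname{div}(a\nabla\cdot)$ with pole $x_0\in\Omega$ satisfies $|G(x)-G(x')|\le C$ whenever $x,x'\in\Omega$ and $|x-x'|<\frac12|x-x_0|$.

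Their consequences for $a$-harmonic functions are known [14, 19]. We record them in the form that we need.

**Lemma 2.1.** *Let $w\in H^1(B_{2r})$ be $a$-harmonic. Then $s\mapsto s^{-2\alpha}\int_{B_s}a|\nabla w|^2$ is nondecreasing on $(0,2r]$. Moreover, for measurable $E\subset B_r$,*
$$
\|\nabla w\|_{L^2(E)}\le C\,(|E|/r^2)^{1/(2K)}\,\|\nabla w\|_{L^2(B_{2r})}.\tag{2.1}
$$

*Proof.* Put $I(s)=\int_{B_s}a|\nabla w|^2$. For a.e. $s$ we have $I(s)=\int_{\partial B_s}a(w-c)\partial_rw$, where $c$ is the $a$-weighted mean of $w$ on the circle. Cauchy–Schwarz and (B) give $I(s)\le\frac{s}{2\alpha}I'(s)$, which is the first claim.

For (2.1), rescale so that $2r=1$. Define $w^*$ by $\nabla w^*=(a/K)\nabla^\perp w$. The map $w+iw^*$ is $K$-quasiregular, with Jacobian $J=(a/K)|\nabla w|^2$. By Stoilow factorization it equals $H\circ\psi$, with $H$ holomorphic and $\psi$ as in (A). By Mori's distortion theorem, $\psi(B_{1/2})$ lies in a concentric disc whose radius is less than 1 and depends only on $K$. Both results can be found in [4]. Hence
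$$
\int_EJ=\int_{\psi(E)}|H'|^2\le C|\psi(E)|\int_{B_1}|H'|^2\le C|E|^{1/K}\int_{B_1}J.\qquad\square
$$

By Morrey's lemma, the first claim also gives
$$
|w(x)-w(x_0)|\le C\,(|x-x_0|/r)^\alpha\,\|\nabla w\|_{L^2(B_{2r}(x_0))},\qquad |x-x_0|\le r.\tag{2.2}
$$

### 2.2. Concentration of gradients

The next lemma combines the two estimates, with a source term and without loss in either exponent.

**Lemma 2.2.** *Let $x_0\in\Omega$ and $0<r\le2$. Then $\|p_u\|_{C^\alpha(\overline\Omega)}\le C$, and*
$$
\|\nabla p_u\|_{L^2(E)}\le Cr^\alpha(|E|/r^2)^{1/(2K)},\qquad E\subset B_r(x_0).\tag{2.3}
$$
*If $G$ has pole $x_0$ and $S_r=\{x\in\Omega:r/2<|x-x_0|\le r\}$, then*
$$
\|\nabla G\|_{L^2(E)}\le C(|E|/r^2)^{1/(2K)},\qquad E\subset S_r.\tag{2.4}
$$

*Proof.* Write $p=p_u$. For a disc $B$ of radius $s$, let $w_B$ be the $a$-harmonic function with the boundary values of $p$. Its energy is at most that of $p$. Testing with $p-w_B$ gives
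$$
\|\nabla(p-w_B)\|_{L^2(B)}\le Cs^2.\tag{2.5}
$$
For any center, the quantity $e(s)=(\int_{B_s}a|\nabla p|^2)^{1/2}$ therefore satisfies $e(s/2)\le2^{-\alpha}e(s)+Cs^2$, by Lemma 2.1. Since $e(8)\le C$ and $\alpha<2$, iteration yields $e(s)\le Cs^\alpha$ for $s\le8$. Morrey's lemma gives the Hölder bound.

Let $Q_0$ be the square of side $2r$ centered at $x_0$. Its $4^j$ dyadic subsquares $Q$ of generation $j$ have side $s_j=2^{1-j}r$. Let $B_Q$ be the concentric disc of radius $2s_j$, and set $V_j=\sum_Q\mathbf 1_Q\nabla w_{B_Q}$. By (2.5), $V_j\to\nabla p$ in $L^2(Q_0)$.

If $Q^+$ is the parent of $Q$, then $B_Q\subset B_{Q^+}$. The difference $w_{B_Q}-w_{B_{Q^+}}$ is $a$-harmonic in $B_Q$, with gradient norm at most $Cs_j^2$. By (2.1) and Jensen's inequality,
$$
\|V_j-V_{j-1}\|_{L^2(E)}^2\le Cs_j^4\sum_Q\Big(\frac{|E\cap Q|}{s_j^2}\Big)^{1/K}\le C\,4^{-j}r^4\Big(\frac{|E|}{r^2}\Big)^{1/K}.
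$$
Also $\|V_0\|_{L^2(E)}\le C\,e(4r)\,(|E|/r^2)^{1/(2K)}$ by (2.1). Summing over $j$ proves (2.3).

Finally, extend $G$ oddly and take $x\in S_r$. The extension is $a$-harmonic in $B_{r/8}(x)$. Its oscillation there is at most $C$, by (C) and because $G$ vanishes on $\partial\Omega$. Caccioppoli's inequality gives $\|\nabla G\|_{L^2(B_{r/16}(x))}\le C$. Cover $S_r$ by a bounded number of discs $B_{r/32}(x)$ and apply (2.1). $\square$

**Lemma 2.3.** *Let $|S|\le4r^2$, and let $W\ge0$ satisfy $\int_EW\le A(|E|/r^2)^{1/K}$ for all measurable $E\subset S$. Then, for $0\le\varphi\le1$ and $t>K$,*
$$
\int_S\varphi W\le CA\,\omega\big(\|\varphi\|_{L^2(S)}/r\big),\qquad \|W\|_{L^{t/(t-1)}(S)}\le C_tA\,r^{-2/t}.
$$

*Proof.* Rescale so that $r=A=1$. The decreasing rearrangement of $W$ satisfies $W^*(s)\le s^{1/K-1}$ on $(0,4)$, which gives the second bound. Put $\delta=\|\varphi\|_{L^2(S)}$. For $\delta\ge1$ the first bound is immediate. For $\delta<1$, the Hardy–Littlewood inequality gives
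$$
\int_S\varphi W\le\int_0^{\delta^2}W^*+\delta\Big(\int_{\delta^2}^4s^{2/K-2}\,ds\Big)^{1/2}\le C\omega(\delta).\qquad\square
$$

### 2.3. Perturbation bounds

**Theorem 2.4.** *Let $u,v\in\mathcal U$, and suppose $|u-v|\le s\varphi$ with $s\geq0$ and $0\le\varphi\le1$. Then*
$$
\|p_u-p_v\|_{L^\infty}\le Cs\,\|\varphi\|^\alpha,\qquad \|p_u-p_v\|_{L^1}\le Cs\,\omega(\|\varphi\|).\tag{2.6}
$$
*Moreover, $\|p_u-p_v\|_{L^\infty}\le C_t\|u-v\|_{L^t}$ for every $t>2/\alpha$.*

*Proof.* For bounded $g$, let $q\in H^1_0$ solve $-\operatorname{div}(e^u\nabla q)=g$. Then
$$
\int_\Omega g\,(p_v-p_u)=-\int_\Omega(e^v-e^u)\,\nabla p_v\cdot\nabla q.\tag{2.7}
$$
Take $g=\operatorname{sign}(p_v-p_u)$ and apply (2.3) to $p_v$ and to $q$. Lemma 2.3, with $r=1$ and $W=|\nabla p_v||\nabla q|$, gives the $L^1$ bound.

Next let $g$ be the normalized indicator of a disc shrinking to $x_0$. Then $q\to G$ weakly in $W^{1,\ell}$ for every $\ell<2$ [15]. By (2.3), $\nabla p_v\in L^{\ell'}$ for some $\ell'>2$. We may therefore pass to the limit in (2.7):
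$$
|p_v(x_0)-p_u(x_0)|\le K^2\int_\Omega|u-v|\,W,\qquad W=|\nabla p_v||\nabla G|.
$$
By Lemma 2.2, $W$ satisfies the hypothesis of Lemma 2.3 on $S_r$ with $A=Cr^\alpha$.

By (1.2) we can choose $\beta$ with $\alpha<\beta<\min\{1,2/K\}$, and then $\omega(\delta)\le C\min\{1,\delta^\beta\}$. Summing over $r=2,1,\frac12,\dots$ gives
$$
\int_\Omega\varphi W\le C\sum_r r^\alpha\min\big\{1,(\|\varphi\|/r)^\beta\big\}\le C\|\varphi\|^\alpha.
$$
If $t>2/\alpha$, then $t>K$, so $\|W\|_{L^{t/(t-1)}(\Omega)}\le C_t\sum_rr^{\alpha-2/t}<\infty$. Hölder's inequality gives the last claim. $\square$

From now on, constants may also depend on $f$, the sensors, $\sigma$ and $y$.

**Corollary 2.5.** *The potential $\Phi$ is bounded on $\mathcal U$, and*
$$
|\Phi(u)-\Phi(v)|\le C\min\{\omega_F(\|u-v\|),\ \|u-v\|_{L^\infty}\}.
$$
*For $u,v\in\mathcal U_n$ we also have $|\Phi(u)-\Phi(v)|\le Cn^{1-\alpha}\|u-v\|$.*

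*Proof.* Since $F$ is bounded, it suffices to estimate $F(u)-F(v)$. For the first two bounds, use (2.6) with $\varphi=|u-v|/h$ and with $\varphi=1$.

Now let $u\ne v$ lie in $\mathcal U_n$. If $\|u-v\|\ge1/n$, then $\|u-v\|^\alpha\le n^{1-\alpha}\|u-v\|$. Otherwise take $s=n\|u-v\|\ge\|u-v\|_{L^\infty}$ and $\varphi=|u-v|/s$, for which $\|\varphi\|=1/n$. $\square$

## 3. Lower bounds for the forward map

### 3.1. Point sensors

Use polar coordinates $(r,\theta)$ about a point $x_0$, with $\theta$ measured from either the horizontal or the vertical direction. Let $a_0(\theta)$ be the $\pi$-periodic function equal to $1$ on $(0,\pi/2)$ and to $K^2$ on $(\pi/2,\pi)$. We say that $u$ is a *checkerboard on $B_R(x_0)\subset\Omega$* if $e^u=a_0(\theta)$ there. Define
$$
\Theta(\theta)=\begin{cases}\sin\alpha(\theta-\pi/4),&0\le\theta\le\pi/2,\\ K^{-1}\cos\alpha(\theta-3\pi/4),&\pi/2\le\theta\le\pi,\end{cases}\qquad \Theta(\theta+\pi)=-\Theta(\theta).
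$$
Because $\tan(\alpha\pi/4)=1/K$, both $\Theta$ and $a_0\Theta'$ are continuous. Hence $-(a_0\Theta')'=\alpha^2a_0\Theta$. The function $\Theta$ is odd under reflection in the diagonal $\theta=\pi/4$, and it is positive on $(\pi/4,5\pi/4)$.

For a checkerboard $u$, put $P(r)=\int_0^{2\pi}a_0\Theta\,p_u(r,\theta)\,d\theta$. Testing the equation with $\Theta(\theta)\zeta(r)$ shows that
$$
|P''+P'/r-\alpha^2P/r^2|\le C\quad\text{on }(0,R).
$$
Since $P$ is bounded, variation of constants gives a number $\kappa(u)$ such that
$$
|P(r)-\kappa(u)\,r^\alpha|\le Cr^2,\qquad 0<r<R.\tag{3.1}
$$
Here $C$ is independent of $u$ and $R$.

We first show that $\kappa(u)\ne0$ makes the pressure at the center sensitive to small perturbations.

**Lemma 3.1.** *Given $R,\kappa_0>0$, there are $c,\tau,\rho_0>0$ with the following property. Let $u$ be a checkerboard on $B_R(x_0)$ with $|\kappa(u)|\ge\kappa_0$, and let $\rho\le\rho_0$. Suppose that*
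$$
|\chi|\le1,\qquad \operatorname{supp}\chi\subset\{\rho/2\le r\le3\rho\},\qquad \|\chi-\Theta\mathbf 1_{\{\rho<r<2\rho\}}\|\le\tau\rho .
$$
*Then there is $v\in\mathcal U$, equal to $u$ outside $\operatorname{supp}\chi$, such that $z=p_v-p_u$ satisfies*
$$
|z|\ge c\rho^\alpha\quad\text{on }B_{\tau\rho}(x_0).
$$
*At points whose distance from $x_0$ and from $\partial\Omega$ is at least $\delta\ge6\rho$, we have $|z|\le C_\delta\,\omega(\rho)$. If $u$ and $\chi$ are constant on the pixels of a grid, so is $v$.*

*Proof.* Define the linear functional $L(\chi)=\int a_0\chi\,r^{-1}\partial_rp_u\,dx$. Then $L(\Theta\mathbf 1_{\{\rho<r<2\rho\}})=P(2\rho)-P(\rho)$. By (2.3) and (3.1),
$$
|L(\chi)|\ge\big((2^\alpha-1)\kappa_0-C\rho^{2-\alpha}-C\tau\big)\rho^\alpha\ge2c_0\rho^\alpha,\qquad c_0=\tfrac14(2^\alpha-1)\kappa_0,
$$
once $\tau$ and $\rho_0$ are small.

Let $\varsigma=1$ where $u=0$ and $\varsigma=-1$ where $u=h$. Then $\chi=\varsigma(\varsigma\chi)_+-\varsigma(\varsigma\chi)_-$. One of the two functions $\varsigma(\varsigma\chi)_\pm$, which we call $\chi_1$, has $|L(\chi_1)|\ge c_0\rho^\alpha$. For $0<t\le1-K^{-2}$, define $v$ by $e^v=e^u(1+t\chi_1)$. The sign of $\chi_1$ ensures that $v\in\mathcal U$.

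The difference $z$ solves
$$
-\operatorname{div}(e^u\nabla z)=t\operatorname{div}(e^u\chi_1\nabla p_v).\tag{3.2}
$$
Thus $\|\nabla z\|\le Ct\rho^\alpha$ by (2.3), and $\|z\|_{L^1}\le C\omega(\rho)$ by (2.6). Since $z$ is $e^u$-harmonic off the support of $\chi$, Moser's local boundedness estimate gives the stated bound $C_\delta\,\omega(\rho)$.

Put $M(r)=\int_0^{2\pi}a_0z(r,\theta)\,d\theta$. Testing (3.2) with radial functions that are constant near $x_0$ gives
$$
M'(r)=-t\int_0^{2\pi}a_0\chi_1\,\partial_rp_v\,d\theta\quad\text{for a.e. }r<R.
$$
Integrate from $0$ to $R/2$ and write $p_v=p_u+z$. We obtain
$$
z(x_0)\int_0^{2\pi}a_0\,d\theta=M(R/2)+tL(\chi_1)+O(t^2\rho^\alpha).
$$
Fix $t$ so small that the last term is at most $\frac12tc_0\rho^\alpha$. By (1.2), $|M(R/2)|\le C_R\,\omega(\rho)=o(\rho^\alpha)$. After decreasing $\rho_0$, we get $|z(x_0)|\ge2c\rho^\alpha$ with $c$ independent of $\tau$.

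Finally, $z$ is $e^u$-harmonic in $B_{\rho/2}(x_0)$. By (2.2), $|z-z(x_0)|\le C\tau^\alpha\rho^\alpha$ on $B_{\tau\rho}(x_0)$. Decreasing $\tau$ completes the proof. $\square$

Next we produce a suitable checkerboard for arbitrary $f$, $x_1$ and $y_1$.

**Lemma 3.2.** *There are $R>0$ and $u\in\mathcal U$ such that $u$ is a checkerboard on $B_R(x_1)$, $\kappa(u)\ne0$, and $p_u(x_1)\ne y_1$.*

*Proof.* We first find $b\in\mathcal U$, constant near $x_1$, with $\xi:=\nabla p_b(x_1)\ne0$ and $p_b(x_1)\ne y_1$.

Start from $b=h/2$. Let $\Gamma$ be the Green function of the Laplacian on $\Omega$, and put $D(x)=\nabla_{x_1}\nabla_x\Gamma(x_1,x)$. For bounded $\zeta$ with compact support in $\Omega\setminus\{x_1\}$,
$$
\frac{d}{ds}\Big|_{s=0}\nabla p_{b+s\zeta}(x_1)=-\int\zeta\,D\,\nabla p_b\,dx .
$$
The matrix $D$ is real analytic on $\Omega\setminus\{x_1\}$ and invertible near $x_1$, so it is invertible a.e. Since $\nabla p_b\not\equiv0$, the derivative is nonzero for some $\zeta$. An arbitrarily small change of $b$ therefore achieves $\xi\neq0$. Adding a small constant $s$ to $b$ multiplies $p_b>0$ by $e^{-s}$, which achieves $p_b(x_1)\ne y_1$.

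Choose the orientation of the checkerboard so that $\xi\cdot\mathbf e\ne0$, where $\mathbf e$ is the unit vector in direction $\theta=3\pi/4$. This is possible because the two orientations give perpendicular vectors $\mathbf e$. Let $u_R$ be this checkerboard on $B_R(x_1)$, and equal to $b$ elsewhere. Since $p_b$ is $C^1$ near $x_1$, the energy estimate gives $\|\nabla(p_{u_R}-p_b)\|\le CR$.

Consequently, up to additive constants, the functions $R^{-1}p_{u_R}(x_1+Rx)$ converge weakly in $H^1_{\rm loc}(\mathbb R^2)$ along a sequence $R\to0$. The limit $w$ satisfies $\nabla w-\xi\in L^2(\mathbb R^2)$. It is $\tilde a$-harmonic, where $\tilde a=a_0$ in $B_1$ and $\tilde a=e^{b(x_1)}$ outside. Outside $B_1$ the function $w-\xi\cdot x$ is harmonic with finite energy, so it has a finite limit at infinity.

Reflection in the line $\mathbf e^\perp$ preserves $\tilde a$. The odd part $w^\circ$ of $w$ is therefore $\tilde a$-harmonic and vanishes on that line, and $w^\circ-(\xi\cdot\mathbf e)(x\cdot\mathbf e)\to0$ at infinity. By the strong maximum principle, $w^\circ$ has a strict sign on $\{x\cdot\mathbf e>0\}$, where $\Theta>0$. Since $a_0\Theta$ is odd,
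$$
\frac{P(R/2)}{R}\longrightarrow\int_0^{2\pi}a_0\Theta\,w^\circ(\tfrac12,\theta)\,d\theta\ne0 .
$$
By (3.1), $\kappa(u_R)\ne0$ for small $R$ in the sequence. By (2.6), $p_{u_R}(x_1)\to p_b(x_1)\ne y_1$. $\square$

**Proposition 3.3.** *For point sensors the following hold.*

*(a) There is $u\in\mathcal U$ such that, for every small $\varepsilon$, some $v\in\mathcal U$ satisfies $\|u-v\|\le\varepsilon$ and $|\Phi(u)-\Phi(v)|\ge c\varepsilon^\alpha$.*

*(b) For every large $n$, there are $u_n,v_n\in\mathcal U_n$ that differ on at most $C$ pixels and satisfy $|\Phi(u_n)-\Phi(v_n)|\ge cn^{-\alpha}$.*

*Proof.* (a) Take $u$ from Lemma 3.2. Apply Lemma 3.1 with $x_0=x_1$, $\chi=\Theta\mathbf 1_{\{\rho<r<2\rho\}}$, and $\rho$ a small multiple of $\varepsilon$. The first coordinate of $F(v)-F(u)$ has exact order $\rho^\alpha$, and the others are $o(\rho^\alpha)$. Since $F_1(u)\ne y_1$, the claim follows from
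$$
2\sigma^2\big(\Phi(v)-\Phi(u)\big)=2\langle F(u)-y,\,F(v)-F(u)\rangle+|F(v)-F(u)|^2.
$$

(b) Let $x^{(n)}$ be a grid node nearest to $x_1$. On the pixels that meet $B_{R/2}(x^{(n)})$, let $u_n$ be the checkerboard centered at $x^{(n)}$ with the same orientation as $u$. On the other pixels, let $u_n$ be the pixel average of $u$. Then $u_n\to u$ in $L^2$, so $p_{u_n}\to p_u$ uniformly. By (3.1), $\limsup_n|\kappa(u_n)-\kappa(u)|\le Cr^{2-\alpha}$ for every small $r$. Hence $\kappa(u_n)\to\kappa(u)$.

Take $\rho=\Lambda/n$, and let $\chi$ be the pixel average of $\Theta\mathbf 1_{\{\rho<r<2\rho\}}$, centered at $x^{(n)}$. The ratio $\|\chi-\Theta\mathbf 1_{\{\rho<r<2\rho\}}\|/\rho$ depends only on $\Lambda$ and tends to zero as $\Lambda\to\infty$. For a large fixed $\Lambda$, Lemma 3.1 therefore applies, and $x_1\in B_{\tau\rho}(x^{(n)})$. We conclude as in (a). $\square$

### 3.2. Averaging sensors

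We use standard facts about H-convergence [1, Ch. 1].

- On symmetric matrix fields with eigenvalues in $[1/K,K]$, H-convergence is compact, metrizable and local.
- It implies weak $H^1$ convergence of the solutions of Dirichlet problems.
- Alternating layers of two constant diagonal matrices, normal to the $j$th axis, H-converge to a diagonal matrix as their period tends to zero. Its $j$th entry is the volume-weighted harmonic mean, and its other entry is the volume-weighted arithmetic mean.

Consider the triples $(K^{-1}e^uI,\ K^{-1}e^vI,\ |u-v|^2)$ with $u,v\in\mathcal U$. Take their closure under H-convergence in the first two entries and weak-$*$ convergence in the third. Let $\mathcal R$ be the set of constant triples $(A,A',q)$ in this closure with $A$ and $A'$ diagonal.

The set $\mathcal R$ is closed. It is also stable under layering two of its elements, with $q$ averaged arithmetically. To see this, patch the approximating sequences on finitely many strips, use locality, and then let the period tend to zero.

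**Lemma 3.4.** *Let $K\ge2$. For $T\ge1$, put $\varepsilon_T=\sqrt T e^{-T}$ if $K=2$, and $\varepsilon_T=e^{-T}$ if $K>2$. For two distinct values of $\lambda$, independent of $T$, the set $\mathcal R$ contains triples*
$$
\big(\lambda I,\ \lambda I+\operatorname{diag}(d_1,d_2),\ q\big),\qquad d_1\asymp\omega(\varepsilon_T),\quad |d_2|\le C\varepsilon_T,\quad q\le C\varepsilon_T^2.
$$
*The same holds with the two axes exchanged.*

*Proof.* Let $\gamma=2-2/K\in[1,2)$ and $\phi(t)=e^{-\gamma t}$. Start from $(I,I,0)$. At time $t$, add two materials in succession, each with volume fraction $\delta$:

- the triple $(KI,KI,0)$, in layers normal to the first axis;
- the triple $\big(K^{-1}I,\ K^{-1}(1+\phi)I,\ \log^2(1+\phi)\big)$, in layers normal to the second axis.

Then advance $t$ by $\delta$. Up to errors $O(\delta^2)$ per step, this is Euler's scheme for
$$
\dot A_1'=\frac{1+\phi}{K}-\frac{(A_1')^2}{K},\qquad \dot A_2'=K-\frac{K(A_2')^2}{1+\phi},\qquad \dot q=-2q+\log^2(1+\phi).
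$$
The matrix $A$ obeys the same equations with $\phi=0$, so $A\equiv I$ in the limit. Since $\mathcal R$ is closed, it contains the solution at every time $T$.

Write $A_j'=1+d_j$. Then $d_j\ge0$, $d_j(0)=0$, and
$$
\dot d_1=\frac{\phi-(2+d_1)d_1}{K},\qquad \dot d_2=K\,\frac{\phi-(2+d_2)d_2}{1+\phi}\le K\phi-Kd_2 .
$$
Put $I(T)=\int_0^Te^{-2(T-s)/K-\gamma s}\,ds$. Dropping the quadratic term gives $d_1\le I/K$, so $\int_0^\infty d_1<\infty$. The integrating factor for the full equation then gives $d_1(T)\ge cI(T)$.

If $K=2$, then $I(T)=Te^{-T}$. If $K>2$, then $\gamma>2/K$ and $I(T)\asymp e^{-2T/K}$. In both cases $d_1(T)\asymp\omega(\varepsilon_T)$.

Since $1\le\gamma<K$, we have $d_2(T)\le Ce^{-\gamma T}\le C\varepsilon_T$. Finally,
$$
q(T)\le e^{-2T}\int_0^Te^{(2-2\gamma)s}\,ds\le C\varepsilon_T^2 .
$$
This proves the claim for $\lambda=1$.

For a second value, continue for one more unit of time, using $(KI,KI,0)$ in both layer directions. Every diagonal entry now follows $\dot X=K-X^2/K$, and $q$ decreases. The time-one map of this equation is smooth, has positive derivative, and sends $1$ to some $\lambda>1$. All the estimates are preserved. $\square$

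**Proposition 3.5.** *Consider averaging sensors with $K\ge2$. For every small $\varepsilon$, there are $u,v\in\mathcal U$ with $\|u-v\|\le\varepsilon$ and $|\Phi(u)-\Phi(v)|\ge c\,\omega(\varepsilon)$.*

*Proof.* Let $\Psi(A_1,A_2)$ be the value of the potential for the constant permeability $K\operatorname{diag}(A_1,A_2)$. It is a smooth function. With $F_0=F(h/2)\ne0$, we have $\Psi(\lambda,\lambda)=|F_0/\lambda-y|^2/(2\sigma^2)$, whose derivative in $\lambda$ vanishes at most once.

At one of the two values of $\lambda$ in Lemma 3.4, some partial derivative of $\Psi$ is therefore nonzero. Orient the laminate so that $d_1$ lies along that axis. Since $\varepsilon_T=o(\omega(\varepsilon_T))$, the values of $\Psi$ at the two matrices differ by at least $c\,\omega(\varepsilon_T)$ for large $T$.

Along a sequence $(u_k,v_k)$ approximating the triple, $\Phi(u_k)$ and $\Phi(v_k)$ converge to these two values, and $\|u_k-v_k\|^2\to q\le C\varepsilon_T^2$. Choose $T$ so that $\varepsilon_T$ is a small fixed multiple of $\varepsilon$, and then take $k$ large. $\square$

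## 4. Error analysis of the posterior

### 4.1. Sharp posterior bounds

The first half of the next lemma is the usual coupling argument of [21, 10].

**Lemma 4.1.** *For every coupling $\pi$ of $\mu$ and $\widehat\mu$,*
$$
\mathcal W_1(\nu,\widehat\nu)\le C\int\big(\|u-v\|+|\Phi(u)-\Phi(v)|\big)\,\pi(du,dv).\tag{4.1}
$$
*Conversely, let $u,v,w\in\mathcal U$ with $\|u-w\|\ge h/4$. The priors $\mu=\frac12(\delta_u+\delta_w)$ and $\widehat\mu=\frac12(\delta_v+\delta_w)$ satisfy $\mathcal W_2(\mu,\widehat\mu)\le\|u-v\|$ and*
$$
\mathcal W_1(\nu,\widehat\nu)\ge c\,|\Phi(u)-\Phi(v)|-\|u-v\|.\tag{4.2}
$$

*Proof.* Put $\ell=e^{-\Phi}$, so that $c\le\ell\le1$. Let $\psi$ be 1-Lipschitz with $\nu(\psi)=0$. Then $|\psi|\le h$ and $\mu(\psi\ell)=0$. Therefore
$$
\widehat\mu(\ell)\,\widehat\nu(\psi)=\int\big(\psi(v)\ell(v)-\psi(u)\ell(u)\big)\,d\pi\le\int\big(\|u-v\|+h|\Phi(u)-\Phi(v)|\big)\,d\pi .
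$$
Kantorovich duality gives (4.1).

For (4.2), note that $\nu$ gives $u$ the weight $(1+e^{\Phi(u)-\Phi(w)})^{-1}$, and similarly for $\widehat\nu$ and $v$. Since $\Phi$ is bounded, these weights differ by at least $c|\Phi(u)-\Phi(v)|$. Now test against $\psi=\|\cdot-w\|$. $\square$

For every $u\in\mathcal U$, one of the constant images $w=h/4$ and $w=3h/4$ satisfies $\|u-w\|\ge h/4$. We always use such a $w$. We can now prove the main result.

**Theorem 4.2.** *Fix $h$, $f$, the sensors, $\sigma$ and $y$.*

*(a) All priors on $\mathcal U$ satisfy*
$$
\mathcal W_1(\nu,\widehat\nu)\le C\,\omega_F\big(\mathcal W_2(\mu,\widehat\mu)\big).
$$

*(b) For every small $\varepsilon$, there are priors with*
$$
\mathcal W_2(\mu,\widehat\mu)\le\varepsilon\qquad\text{and}\qquad\mathcal W_1(\nu,\widehat\nu)\ge c\,\omega_F(\varepsilon).
$$
*For point sensors, $\mu$ can be chosen independently of $\varepsilon$.*

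*(c) For point sensors and all $n\ge1$,*
$$
c\,n^{1-\alpha}\le\sup_{\mu\ne\widehat\mu\text{ on }\mathcal U_n}\frac{\mathcal W_1(\nu,\widehat\nu)}{\mathcal W_2(\mu,\widehat\mu)}\le C\,n^{1-\alpha}.
$$

*Proof.* Insert Corollary 2.5 into (4.1), with $\pi$ an optimal coupling. Jensen's inequality for the concave function $\omega_F$ gives (a). The bound on $\mathcal U_n$ in the same corollary gives the upper bound in (c).

For averaging sensors with $K<2$, part (b) follows by taking two Dirac priors at distance $\varepsilon$. In all other cases $\varepsilon=o(\omega_F(\varepsilon))$, and (b) follows from (4.2) with Proposition 3.3(a) or Proposition 3.5.

The pair in Proposition 3.3(b) has $\|u_n-v_n\|\le C/n$. Thus (4.2) gives the lower bound in (c) for large $n$. Dirac priors give the ratio 1, which covers the remaining $n$. $\square$

**Corollary 4.3.** *Consider point sensors. Let $\mathcal W_2^{(t)}$ be the Wasserstein-2 distance built on the $L^t(\Omega)$ norm, $t\ge2$. The bound $\mathcal W_1(\nu,\widehat\nu)\le C_t\,\mathcal W_2^{(t)}(\mu,\widehat\mu)$ holds for all priors if $t>2/\alpha$. It fails for every constant $C_t$ if $t<2/\alpha$.*

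*Proof.* For $t>2/\alpha$, use (4.1) and the last claim of Theorem 2.4. The priors built from Proposition 3.3(b) have $\mathcal W_2^{(t)}(\mu,\widehat\mu)\le Cn^{-2/t}$ and $\mathcal W_1(\nu,\widehat\nu)\ge cn^{-\alpha}$, which settles $t<2/\alpha$. $\square$

**Remark.** The exponent $\alpha$ is attained by a defect next to a sensor. Suppose instead that the point sensors are drawn uniformly from $\Omega$, independently of the priors. Averaging (4.1) over the sensors and using the $L^1$ bound in (2.6) gives
$$
\mathbb E\,\mathcal W_1(\nu,\widehat\nu)\le C\,\omega\big(\mathcal W_2(\mu,\widehat\mu)\big).
$$
Random placement therefore restores the linear rate, in expectation, for contrasts below 4. $\Diamond$

### 4.2. Trained generators

Let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu=T^\dagger\#\eta$. Following [11], define
$$
\widehat T\in\operatorname*{arg\,min}_{T\in\widehat{\mathcal T}}\mathcal W_2(T\#\eta,\mu^N),\qquad \widehat\mu=\widehat T\#\eta .
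$$
The proof of the oracle inequality [11, Lem. 3.1] does not use the dimension. Together with Theorem 4.2(a), that inequality gives
$$
\mathcal W_1(\nu,\widehat\nu)\le C\,\omega_F\Big(\inf_{T\in\widehat{\mathcal T}}\|T-T^\dagger\|_{L^2(\eta)}+2\mathcal W_2(\mu,\mu^N)\Big).\tag{4.3}
$$
One might hope that training avoids the perturbations of Section 3. The next result shows that it need not, even when the first term in (4.3) vanishes.

**Theorem 4.4.** *Consider point sensors, or averaging sensors with $K\ge2$. There are $\varepsilon_0,c>0$ such that the following holds for all large $N$ and all $\varepsilon\in[N^{-1/5},\varepsilon_0]$. There exist $\mu$, $\eta$, and a class $\widehat{\mathcal T}$ of two 2-Lipschitz maps $\mathcal U\to\mathcal U$, one of which pushes $\eta$ exactly to $\mu$. With probability at least $1-1/N$, the minimizer is unique and*
$$
\varepsilon\le\mathcal W_2(\mu,\mu^N)\le3\varepsilon,\qquad \mathcal W_2(\mu,\widehat\mu)\le2\varepsilon,\qquad \mathcal W_1(\nu,\widehat\nu)\ge c\,\omega_F(\varepsilon).
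$$

*Proof.* Take $u,v$ from Proposition 3.3(a) or 3.5, and the constant image $w$ chosen above. Split $\Omega$ into $J\ge64\log N$ equal strips, and let $\xi$ take independent uniform values $\pm1$ on them. Set
$$
\eta=\mu=\tfrac12\delta_u+\tfrac12\operatorname{Law}(w+2\varepsilon\xi),\qquad \mu'=\tfrac12\delta_v+\tfrac12\delta_w .
$$
The class consists of the identity and the map
$$
T(x)=w+(v-w)\min\Big\{1,\ \frac{(\|x-w\|-2\varepsilon)_+}{\|u-w\|-2\varepsilon}\Big\}.
$$
For small $\varepsilon_0$, the prior $\mu$ is supported in $\mathcal U$, the map $T$ is 2-Lipschitz, and $T\#\eta=\mu'$. Also $\mathcal W_2^2(\mu,\mu')\le\frac52\varepsilon^2$.

By Hoeffding's inequality, with probability at least $1-1/N$ the fraction of samples equal to $u$ is within $\delta_N=\sqrt{\log N/N}$ of $\frac12$. Note that $\delta_N=o(\varepsilon^2)$. On this event, matching corresponding components gives
$$
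\mathcal W_2^2(\mu',\mu^N)\le\tfrac52\varepsilon^2+h^2\delta_N,\qquad \mathcal W_2^2(\mu,\mu^N)\le8\varepsilon^2+h^2\delta_N .
$$

Now fix the samples. For each sample of the form $w+2\varepsilon\xi_i$, a fresh $\xi$ has $\langle\xi,\xi_i\rangle>\frac14$ with probability at most $e^{-J/32}\le N^{-2}$. With probability at least $1-1/N$, the point $w+2\varepsilon\xi$ therefore has squared distance at least $6\varepsilon^2$ from every sample, including $u$. Hence
$$
\mathcal W_2^2(\mu,\mu^N)\ge3\varepsilon^2(1-1/N).
$$
For large $N$ this exceeds $\mathcal W_2^2(\mu',\mu^N)$, so training selects $\widehat\mu=\mu'$.

Finally, the $L^\infty$ bound in Corollary 2.5 gives $\Phi(w+2\varepsilon\xi)=\Phi(w)+O(\varepsilon)$. Replacing the second component of $\mu$ by $\frac12\delta_w$ therefore moves $\nu$ by $O(\varepsilon)$ in $\mathcal W_1$. By (4.2),
$$
\mathcal W_1(\nu,\widehat\nu)\ge c\,\omega_F(\varepsilon)-C\varepsilon ,
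$$
and the last term is negligible for small $\varepsilon_0$. $\square$

**Remark.** Take $\varepsilon=N^{-1/d}$ with $d\ge5$, the rate that appears in [11]. For point sensors, a prior learned to accuracy $N^{-1/d}$ can then have posterior error of order $N^{-\alpha/d}$. As usual in worst-case lower bounds, the prior and the class depend on $N$. $\Diamond$

## 5. Conclusion

For planar Darcy flow with bounded images, the posterior does not in general converge at the Wasserstein-2 rate of the learned prior. The exact loss is determined by the contrast and the type of sensor. Point sensors see the Piccinini–Spagnolo exponent. Averaging sensors see Astala's exponent, and lose nothing below contrast 4.

Three questions remain. (i) Our upper bounds use planar tools, and we do not know the exponents in three dimensions. (ii) We have not determined how fast the stability constant on $\mathcal U_n$ grows for averaging sensors when $K\ge2$. (iii) Corollary 4.3 and the remark after it give two ways to recover a linear rate, and it would be useful to test both in computations.

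## References

1. G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.
2. K. Astala, *Area distortion of quasiconformal mappings*, Acta Math. 173 (1994), 37–60.
3. K. Astala, D. Faraco, L. Székelyhidi Jr., *Convex integration and the $L^p$ theory of elliptic equations*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 7 (2008), 1–50.
4. K. Astala, T. Iwaniec, G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.
5. R. Baptista, B. Hosseini, A. W. Hsu, *Approximating measures on function spaces: transport and truncation*, arXiv:2609.17802.
6. A. Bonito, R. DeVore, R. Nochetto, *Adaptive finite element methods for elliptic problems with discontinuous coefficients*, SIAM J. Numer. Anal. 51 (2013), 3106–3134.
7. Y. Capdeboscq, M. Vogelius, *A general representation formula for boundary voltage perturbations caused by internal conductivity inhomogeneities of low volume fraction*, M2AN 37 (2003), 159–173.
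8. D. Faraco, *Milton's conjecture on the regularity of solutions to isotropic equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire 20 (2003), 889–909.
9. S. Feizi, F. Farnia, T. Ginart, D. Tse, *Understanding GANs: the LQG setting*, arXiv:1710.10793.
10. A. Garbuno-Inigo, T. Helin, F. Hoffmann, B. Hosseini, *Bayesian posterior perturbation analysis with integral probability metrics*, preprint, 2023.
11. B. Hosseini, Z. Huang, *Error analysis of Bayesian inverse problems with generative priors*, arXiv:2601.17374.
12. M. Iglesias, K. Lin, A. Stuart, *Well-posed Bayesian geometric inverse problems arising in subsurface flow*, Inverse Problems 30 (2014), 114001.
13. R. B. Kellogg, *On the Poisson equation with intersecting interfaces*, Applicable Anal. 4 (1975), 101–129.
14. F. Leonetti, V. Nesi, *Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton*, J. Math. Pures Appl. 76 (1997), 109–124.
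15. W. Littman, G. Stampacchia, H. Weinberger, *Regular points for elliptic equations with discontinuous coefficients*, Ann. Scuola Norm. Sup. Pisa 17 (1963), 43–77.
16. G. W. Milton, *Modelling the properties of composites by laminates*, in Homogenization and Effective Moduli of Materials and Media, Springer, 1986.
17. V. Nesi, *Quasiconformal mappings as a tool to study certain two-dimensional G-closure problems*, Arch. Rational Mech. Anal. 134 (1996), 17–51.
18. S. Ni, Y. Zhang, H. Qi, X. Guan, L. Ju, *FREESIA: covariance-aware posterior transport for expressive and scalable data assimilation*, arXiv:2609.25085.
19. L. C. Piccinini, S. Spagnolo, *On the Hölder continuity of solutions of second order elliptic equations in two variables*, Ann. Scuola Norm. Sup. Pisa 26 (1972), 391–402.
20. T. Ricciardi, *A sharp weighted Wirtinger inequality*, arXiv:math/0501044.
21. B. Sprungk, *On the local Lipschitz stability of Bayesian inverse problems*, Inverse Problems 36 (2020), 055015.
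22. J. L. Taylor, S. Kim, R. M. Brown, *The Green function for elliptic systems in two dimensions*, Comm. Partial Differential Equations 38 (2013), 1574–1600; arXiv:1205.1089.
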